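\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Os}{O_{*}}
\title{\bf The Price of Flat Demand in Packetized Direct Load Control\\ with Noisy Thermostats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packetized direct load control holds the number of running appliances constant. When rooms are randomly disturbed, this requires switching some appliances before their thermostats would. We determine how many extra switches are unavoidable, and how the answer depends on what the operator can observe. The model has $N$ appliances of equal rated power, first-order thermal dynamics with independent white noise, and thermal parameters in a fixed compact set. The pool starts in equilibrium, decisions are made in continuous time over a fixed horizon, and $N\to\infty$. We prove four theorems. The first shows that every causal policy that keeps consumption flat with probability tending to one makes at least of order $\sqrt{N\ln N}$ extra switches in expectation. The second shows that a one-bit warning near the edge of each comfort band, with one initial poll, is enough for exactly flat consumption with high probability, at a cost of $\sqrt N$ times a power of $\ln N$. The third shows that the hottest-first, coldest-first rule attains the order $\sqrt{N\ln N}$. For identical rooms with duty ratio one half it attains the optimal constant, which we identify. The fourth shows that an operator who hears only requests and withdrawals at the band edges needs at least of order $N$ extra switches.
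\end{abstract}

\section{Introduction}

The total consumption of $N$ independent thermostats fluctuates by about $\sqrt N$ appliances, and the grid must hold reserves against these fluctuations. Thermal inertia lets an operator remove them by choosing when each appliance runs. This service has a cost. A thermostat already waits as long as its comfort band allows, so every intervention shortens a cycle and adds wear to a compressor.

Zhang and Baillieul \cite{ZB} introduced \emph{packetized direct load control} (PDLC), in which a fixed number of usage authorizations circulates in a pool of appliances. For the thermal model of \cite{IS}, they showed that comfort bands can be maintained if the packets are reassigned often enough. They also observed that appliances cannot be switched arbitrarily fast, that disturbances call for more switching, and that in simulation an operator who reads temperatures does better than one who receives only binary requests. These observations raise two questions. How much switching does flat consumption require under random disturbances? How much must the operator know in order to get by with that amount?

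Several lines of work bear on these questions. The diffusion model of a thermostat population goes back to Malham\'e and Chong \cite{MC}. Set point control of such populations is studied in \cite{Cal}, and priority stacks ordered by distance to the band edge in \cite{Hao}. Request-based packet protocols are developed in \cite{ZB2,AFH}. Randomized local control is studied in \cite{BM,TS}; when the appliances act independently, it leaves a tracking error of order $\sqrt N$. Coffman et al.\ \cite{Cof} derive necessary conditions on aggregate power from cycling constraints. General results on rounding mean-field solutions assume a smooth aggregate cost \cite{Bon}, or finitely many states and periods, in which case the loss is $O(\sqrt N)$ \cite{BS}. To our knowledge, none of this work determines the switching cost of exactly flat consumption in a finite noisy pool. The closest precedent for our answer comes from physics. Using a Langevin approximation, Barkema, Howard and Cardy \cite{BHC} predicted that the one-dimensional front between two annihilating species is Gaussian, with a width that contains the square root of a logarithm. Here the rooms about to turn on and the rooms about to turn off play the parts of the two species.

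This paper answers both questions for large heterogeneous pools with independent white noise, started in equilibrium and controlled over a fixed horizon. Let $\cE$ be the expected number of switches beyond those of uncontrolled thermostats. Among policies that keep consumption exactly flat with probability tending to one, the least possible $\cE$ behaves as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Operator's information & Least $\cE$ & Theorems\\ \hline
Requests and withdrawals at the band edges & at least $cN$ & 4\\ \hline
The same, one warning bit, one initial poll & at most $C\sqrt N(\ln N)^7$ & 2\\ \hline
All temperatures & $\Theta(\sqrt{N\ln N})$ & 1, 3\\ \hline
\end{tabular}
\end{center}
For identical rooms with duty ratio one half, the last entry is $(\kappa+o(1))\sqrt{N\ln N}$, with $\kappa$ given in (\ref{kappa}). The upper bound in the last row is attained by a priority rule of the kind used in \cite{Hao}. Allowing consumption to miss its target by $N^\alpha$ appliances, for a fixed $\alpha<1/2$, does not lower the order of the cost.

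Section \ref{setup} describes the setup, and Section \ref{room} studies a single room. Section \ref{pool} describes the fluctuations of the pool under an arbitrary policy, and Section \ref{lower} derives the lower bound. Sections \ref{bit}, \ref{full} and \ref{binary} treat the three information structures. Section \ref{concl} concludes.

\section{The PDLC Setup with Random Disturbances}
\label{setup}

The model consists of the following four points.

(1) The temperature of room $i$ obeys
\begin{equation}
dT_i=\frac{T_{out}-T_i-T_g^iu_i}{\tau_i}\,dt+\sigma_i\,dW_i ,
\end{equation}
where $u_i\in\{0,1\}$ is the state of its air conditioner and the $W_i$ are independent standard Brownian motions. The vectors $(\tau_i,\sigma_i,T_g^i,T_{min}^i,T_{max}^i)$ lie in a fixed compact set on which $\tau,\sigma>0$ and $T_{out}-T_g<T_{min}<T_{max}<T_{out}$. As on a feeder in \cite{ZB}, all appliances have the same rated power. Consumption is therefore measured by $D(t)=\sum_iu_i(t)$, the number of packets in use. A packet lasts until it is reassigned, which may happen at any time.

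(2) The thermostat rule is always in force. An idle appliance turns on when its room reaches $T_{max}^i$, and a running appliance turns off when its room reaches $T_{min}^i$. We call these switches \emph{forced}. Noise may carry a room outside its band, as it does without control, but the appliance is then in the mode that brings it back. The operator may also switch an appliance whose room is strictly inside its band. We call these switches \emph{early}. A \emph{policy} is any nonanticipating, possibly randomized, choice of early switches that produces finitely many switches in the fixed period $[0,H]$. Its filtration is $(\mathcal F_t)$, and paths are right-continuous. A \emph{run} is the trajectory of one room from time $0$, or from a switch, until its next switch.

(3) Just before time $0$ the rooms are independent, and each has the stationary law of its uncontrolled thermostat. The target $m$ is an integer within $\sqrt N$ of the mean uncontrolled consumption. Consumption is \emph{flat} if $D(t)=m$ for all $t\in[0,H]$.

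(4) Let $\nu_i$ be the reciprocal of the mean uncontrolled cycle length of room $i$, and let $J=\sum_i\nu_i$. If $S$ is the number of switches in $[0,H]$, the \emph{excess} of the policy is
\[
\cE=\E S-2JH .
\]

We call the pool \emph{balanced} if the rooms are identical, $T_{out}-T_g/2=(T_{min}+T_{max})/2$, and $m=N/2$. The air conditioner parameters simulated in \cite{ZB} satisfy these conditions.

Throughout, $N$ is large and $L=\lceil\ln N\rceil$. Positive constants $c,C$ may depend on $H$ and the parameter set, but not on $N$ or the policy. In particular $cN\le J\le CN$. We write $\Os(y)$ for a random variable whose $L^p$ norm is at most $Cpy$ for every $p\ge1$. We use the following standard facts. Such a variable exceeds $My$ with probability at most $Ce^{-cM}$. The maximum of $n$ of them has mean at most $Cy\ln(n+1)$. These bounds can be summed and integrated, by Minkowski's inequality. By the Burkholder--Davis--Gundy inequality with constant $C\sqrt p$, a continuous martingale started at zero with quadratic variation $\Os(y^2)$ has supremum $\Os(y)$. We refer to \cite{RY} for stochastic calculus and to \cite{Fri} for interior and boundary estimates for parabolic equations.

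\section{Thermal Model of One Room}
\label{room}

Define the \emph{mode} $s_i$ and the \emph{slack} $x_i$ by
\[
(x_i,s_i)=\begin{cases}\big(\sqrt2\,(T_{max}^i-T_i)/\sigma_i,\ +1\big)&\text{if }u_i=0,\\
\big(\sqrt2\,(T_i-T_{min}^i)/\sigma_i,\ -1\big)&\text{if }u_i=1.\end{cases}
\]
Put $X_i=(x_i,s_i)$ and $\Delta_i=\sqrt2\,(T_{max}^i-T_{min}^i)/\sigma_i$. Between switches,
\[
dx_i=-b_i(x_i,s_i)\,dt+\sqrt2\,dB_i,\qquad b_i(x,s)=\mu_i^s+x/\tau_i ,
\]
where $\mu_i^\pm>0$ and the $B_i=-\int s_i\,dW_i$ are independent Brownian motions. The generator is $\cL_i=\partial_x^2-b_i\partial_x$. A switch maps $(x,s)$ to $(\Delta_i-x,-s)$. It is forced if $x=0$ and early if $0<x<\Delta_i$. Almost surely no two forced switches coincide. The index $k$ always runs over early switches, which occur at times $t_k$, at slacks $x_k$, and from modes $s_k$.

Fix $\delta\in(0,1)$ with $9\delta\le\Delta_i$ on the whole parameter set. Fix also a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$. We drop the index $i$ when one room is considered.

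The stationary density $\pi(x,s)$ vanishes at $x=0$. It satisfies $\pi'+b\pi=\nu$ for $x<\Delta$ and $\pi'+b\pi=0$ for $x>\Delta$. Hence it has a Gaussian tail, and
\begin{equation}
\label{pi}
\pi(x,s)=\nu x+O(x^2),\qquad \pi(x,s)\le Cx .
\end{equation}
We use the kernels
\[
h(x,r)=\frac{e^{-x^2/4r}}{\sqrt{\pi r}},\qquad q(x,r)=-\partial_xh(x,r).
\]
Both solve the heat equation $\partial_r=\partial_x^2$, and for $x,r>0$
\begin{equation}
\label{ints}
\int_0^\infty\! h\,dx=\int_0^\infty\! xq\,dx=\int_0^\infty\! q\,dr=1,\qquad \int_0^\infty\! xq^2\,dx=\frac1{2\pi r}.
\end{equation}

Consider a run that starts at slack $x\le\Delta$ and is left alone until it hits $0$, at time $\theta$. Let $\beta(x)=\frac12\int_0^xb\ge0$. By Girsanov's theorem, the density of its law up to time $H+1$ with respect to the driftless law is
\[
\exp\Big(\beta(x)-\beta(x_{\rm end})+\int(b'/2-b^2/4)\,dt\Big)\le C .
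\]
So for $r\le H+1$ the density of $\theta$ is at most $Cq(x,r)$, and the killed transition density $p_r$ satisfies
\begin{equation}
\label{killed}
p_r(x,y)\le Cxy\,r^{-3/2}e^{-(x-y)^2/4r},\qquad \Prob(\theta>r)\le \frac{Cx}{\sqrt r},\qquad \E(\theta\wedge H)\le Cx .
\end{equation}
Also $\Prob(\theta>H)\ge cx$. Indeed, the run reaches $\Delta$ before $0$ with probability at least $cx$, and then survives for time $H$ with probability at least $c$.

Let $v(x,s,r)$ be the expected number of switches of the uncontrolled thermostat in time $r$, starting from $(x,s)$. It is bounded for $r\le H+1$. Define the \emph{penalty} of an early switch by
\[
g(x,s,r)=1+v(\Delta-x,-s,r)-v(x,s,r).
\]

\textbf{Lemma 1.} For $0<x<\Delta$ and $0\le r\le H$,
\begin{equation}
\label{gb}
cx\le g(x,s,r)\le C\min\{1,x/\sqrt r\}.
\end{equation}
Every policy with $\E S<\infty$ satisfies
\begin{equation}
\label{wear}
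\cE=\E\sum_kg(x_k,s_k,H-t_k),
\end{equation}
where each penalty is that of the room being switched. In a balanced pool $v$ does not depend on $s$, and as $x\to0$,
\[
g(x,s,r)/x\ \to\ \gamma(r):=-\partial_xv(0,r)-\partial_xv(\Delta,r)
\]
uniformly on compact subsets of $(0,H]$. The function $\gamma$ is continuous.

\textit{Proof:} Set $v=0$ for $r<0$. Conditioning on $\theta$ gives
\[
g=\Prob(\theta>r)+\big[v(\Delta-x,-s,r)-v(\Delta,-s,r)\big]+\E\big[v(\Delta,-s,r)-v(\Delta,-s,r-\theta)\big].
\]
Both brackets are nonnegative, which proves the lower bound. The function $v$ solves $\partial_rv=\cL v$ for $x>0$, so by interior estimates it is Lipschitz in $(x,r)$ for $3\delta\le x\le\Delta$. With (\ref{killed}) this proves the upper bound for $x\le\Delta-3\delta$. For larger $x$ it follows from the boundedness of $v$.

Take the number of switches up to time $t$, add $\sum_iv_i(X_i(t),H-t)$, and subtract the penalties incurred so far. The result is a continuous local martingale dominated by $C(N+S)$. Its initial mean is $2JH$ by stationarity, and (\ref{wear}) follows.

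Finally, the boundary value $v(0,r)=1+v(\Delta,r)$ is smooth in $r>0$. Hence $\partial_xv$ is continuous up to $x=0$ for $r>0$, which gives the last statement. $\blacksquare$

For a balanced pool we define
\begin{equation}
\label{kappa}
\kappa=\frac{2\sqrt\nu}{\pi}\int_0^H\gamma(r)\,dr .
\end{equation}
It is positive and finite by (\ref{gb}).

Let $P_r$ be the transition semigroup of the uncontrolled thermostat. For $0<\rho\le H+1$, call a continuous function $\phi(x,s)$ a \emph{$\rho$-bump} if $|\phi|\le e^{-x^2/8\rho}$ and $\phi=0$ for $x\ge\delta$. By (\ref{pi}), the stationary mean of $|\phi|$ is at most $C\rho$.

\textbf{Lemma 2.} If $\phi$ is a $\rho$-bump and $0<r\le H$, then $|P_r\phi(x,s)|\le C\rho$ for $x\ge2\delta$, and for $0<x<\Delta$,
\[
|P_r\phi(\Delta-x,-s)-P_r\phi(x,s)|\le \frac{Cx\rho}{\sqrt r\,(\rho+r)} .
\]

\textit{Proof:} Let $Q_r$ be the semigroup killed at $0$. By (\ref{killed}), for $x\le\Delta$,
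\[
|Q_r\phi(x,s)|\le Cx\min\{r^{-1/2},\rho r^{-3/2}\}\le\frac{Cx\rho}{\sqrt r\,(\rho+r)} .
\]
Also $|Q_r\phi|\le C\rho$ on $[2\delta,\Delta]$, and the strong Markov property extends this to $x>\Delta$. Every later run starts at $\Delta$, and the expected number of runs is bounded. Thus $|P_r\phi-Q_r\phi|\le C\rho$. This proves the first claim, and also the second when $x>\Delta-3\delta$.

Extend $P_r\phi$ by zero to $r<0$. It solves $\partial_r=\cL$ for $x>2\delta$, so it is $C\rho$-Lipschitz in $(x,r)$ for $3\delta\le x\le\Delta$. The remaining case follows from
\[
P_r\phi(x,s)=Q_r\phi(x,s)+\E\,P_{r-\theta}\phi(\Delta,-s)
\]
and $\E(\theta\wedge H)\le Cx$. $\blacksquare$

\section{Fluctuations of the Pool}
\label{pool}

The two lemmas of this section hold for every policy. The first bounds the distance of the pool from equilibrium in terms of the slack that the operator has spent. We write $\pi_i\phi$ for the stationary mean of $\phi$ in room $i$.

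\textbf{Lemma 3.} If $\rho\ge1/N$, $t\le H$, and $\phi_1,\dots,\phi_N$ are $\rho$-bumps, then
\begin{equation}
\label{lln}
\Big|\sum_i\big(\phi_i(X_i(t))-\pi_i\phi_i\big)\Big|\le C\sum_{t_k\le t}\min\Big\{1,\frac{x_k\rho}{\sqrt{t-t_k}\,(\rho+t-t_k)}\Big\}+\Os(\sqrt{N\rho}).
\end{equation}

\textit{Proof:} By taking positive and negative parts we may assume $0\le\phi_i\le1$. Put $\Phi=\sum_i\phi_i(X_i(t))$ and $\bar\Phi=\sum_i\pi_i\phi_i\le CN\rho$. Apart from jumps at early switches, the processes $Y_i(t')=P_{t-t'}\phi_i(X_i(t'))$ are orthogonal continuous local martingales. Let $R$ be the accumulated absolute size of the jumps. Lemma 2 bounds it by the first term on the right of (\ref{lln}).

For $|z|\le1/2$, the process $e^{-2|z|R}\prod_i(1+zY_i)$ is a nonnegative supermartingale. By independence its initial mean is at most $e^{z\bar\Phi}$. Since $\ln(1+z\phi)\ge(z-z^2)\phi$, we obtain
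\[
(z-z^2)\Phi\le z\bar\Phi+2|z|R+E_z,
\]
where $E_z\ge0$ and $\Prob(E_z>y)\le e^{-y}$. Using both signs gives, for $0<z\le1/2$,
\[
|\Phi-\bar\Phi|\le4R+2z\bar\Phi+2(E_z+E_{-z})/z.
\]
Take $z=(4N\rho)^{-1/2}$. $\blacksquare$

Next we measure the imbalance between the two modes near the band edges. Fix $\eta\in(0,H]$, and let $a\ge1/N$ tend to zero. Let $f$ be one of
\[
f(x,r)=\chi(x)\,h(x,a+r)\quad\text{(centered)},\qquad f(x,r)=\chi(x)\,h(x+\sqrt a,r)\quad\text{(shifted)}.
\]
The shifted kernel vanishes at $r=0$. Both satisfy
\begin{equation}
\label{fb}
|\partial_xf|+|(\partial_x^2-\partial_r)f|\le\frac{Ce^{-x^2/8(a+r)}}{a+r},\qquad
\int_0^\eta\!\!\int_0^\infty x(\partial_xf)^2\,dx\,dr=\frac{\ln(1/a)}{2\pi}+O_\eta(1).
\end{equation}
For the second statement, the inner integral is $O(1/a)$ when $r\le a$. By (\ref{ints}) it is $1/(2\pi r)+O(1+\sqrt a\,r^{-3/2})$ when $r\ge a$.

For $t\le H$ put $t_0=(t-\eta)^+$, and define
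\[
Z_t(t')=\sum_is_i(t')f(x_i(t'),t-t'),\qquad G_t=\sqrt2\sum_i\int_{t_0}^ts_i\,\partial_xf(x_i(t'),t-t')\,dB_i(t'),
\]
\[
\Gamma_t=\sum_{t_k\le t}x_kK_\eta(a+t-t_k),\qquad K_\eta(r)=\min\{r^{-1/2},\eta r^{-3/2}\},\qquad \Lambda^2=\frac{2J}{\pi}\ln\frac1a .
\]
The kernel $K_\eta$ is decreasing, and $\int_0^\infty K_\eta=4\sqrt\eta$.

\textbf{Lemma 4.} Let $I_t$ be the sum of the jumps of $Z_t(\cdot)$ in $(t_0,t]$. There is a deterministic number $A_t$, equal to zero in a balanced pool, such that
\begin{equation}
\label{dec}
\big|Z_t(t)-Z_t(t_0)-A_t-G_t-I_t\big|\le C_0\Gamma_t+\Os(\sqrt N),
\end{equation}
with $C_0$ independent of $\eta$. For each $t\ge\eta$ there is a standard normal variable $\mathcal G_t$, independent of $\mathcal F_{t_0}$ and possibly defined on an enlarged space, such that
\begin{equation}\label{clt}
\int_\eta^H\E(G_t-\Lambda\mathcal G_t)^2\,dt\le C_\eta\Big(N+a^{-1/2}\,\E\sum_kx_k\Big).
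\end{equation}

\textit{Proof:} Write $r=t-t'$. By It\^o's formula, the drift of $Z_t(t')$ is $\sum_i\psi_i(X_i(t'),r)$, where $\psi_i=s(\cL_i-\partial_r)f$. Let $A_t=\int_{t_0}^t\sum_i\pi_i\psi_i\,dt'$. In a balanced pool it vanishes by symmetry.

By (\ref{fb}), $(a+r)\psi_i/C$ is an $(a+r)$-bump. Lemma 3 shows that the drift differs from its stationary mean by at most
\[
C\sum_{t_k\le t'}\frac{x_k}{\sqrt{t'-t_k}\,(a+t-t_k)}+\Os\big(\sqrt{N/(a+r)}\big).
\]
The integral of $(t'-t_k)^{-1/2}$ over $[t_0\vee t_k,t]$ is at most $2\min\{\eta,t-t_k\}/\sqrt{t-t_k}$. Integrating the last display therefore gives (\ref{dec}).

The quadratic variation of $G_t$ is $V_t=2\int_{t_0}^t\sum_i(\partial_xf)^2\,dt'$. If each summand is replaced by its stationary mean, (\ref{pi}) and (\ref{fb}) give $\Lambda^2+O_\eta(N)$. By Lemma 3, the error of this replacement at time $t'$ is at most
\[
\frac{C}{a+r}\sum_{t_k\le t'}\frac{x_k}{\sqrt{t'-t_k}\,(a+r+t'-t_k)}+\Os\big(\sqrt N(a+r)^{-3/2}\big).
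\]
Integrate first over $t'$ with $r$ fixed, and then over $r$. The mean of the result is at most $Ca^{-1/2}(\E\sum_kx_k+\sqrt N)$. So $\int_\eta^H\E|V_t-\Lambda^2|\,dt$ is bounded by the right side of (\ref{clt}).

By the Dambis--Dubins--Schwarz theorem, $G_t=B(V_t)$ for a Brownian motion $B$ independent of $\mathcal F_{t_0}$, and $V_t$ is a stopping time in the time-changed filtration. Put $\mathcal G_t=B(\Lambda^2)/\Lambda$. Then $\E(G_t-\Lambda\mathcal G_t)^2=\E|V_t-\Lambda^2|$. $\blacksquare$

\section{A Lower Bound for Every Operator}
\label{lower}

\textbf{Theorem 1.} Assume the setup of Section \ref{setup}, and fix $0\le\alpha<1/2$. Consider any sequence of pools and policies for which
\[
\Prob\big(|D(t)-m|\le N^\alpha\text{ for all }t\in[0,H]\big)\to1 .
\]
Then $\liminf_N\cE/\sqrt{N\ln N}\ge c\sqrt{1-2\alpha}$. For balanced pools with fixed room parameters, $c$ can be replaced by $\kappa$.

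\textit{Proof:} We may assume $\cE\le C\sqrt{NL}$, so that $\E\sum_kx_k\le C\sqrt{NL}$ by Lemma 1. Let $\Omega$ be the event in the statement. Use the shifted kernel with $a=N^{2\alpha-1}L^{28}$. Then $Z_t(t)=0$, and the right side of (\ref{clt}) is $o(\Lambda^2)$.

A switch of room $i$ from $(x,s)$ at time $t-r$ changes $D$ by $s$. It changes $Z_t$ by
\[
-sf(0,r)+s\,j_i(x,r),\qquad j_i(x,r)=f(0,r)-f(x,r)-f(\Delta_i-x,r).
\]
The first terms sum to $-\int f(0,t-t')\,dD(t')$. The function $f(0,\cdot)$ is unimodal with maximum at most $Ca^{-1/2}$. On $\Omega$, integration by parts therefore bounds this sum by $CN^\alpha a^{-1/2}\le C\sqrt N$. The second term vanishes for a forced switch. By (\ref{ints}) and $|j_i|\le2h(0,r)$,
\begin{equation}
\label{jb}
\int_0^\infty|j_i(x,r)|\,dr=x\quad(x\le\delta/2),\qquad \int_0^\eta|j_i(x,r)|\,dr\le C\sqrt\eta\quad(\text{all }x).
\end{equation}
Put $A'_t=Z_t(t_0)+A_t$, which is $\mathcal F_{t_0}$-measurable. By (\ref{dec}), on $\Omega$,
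\begin{equation}
\label{lb}
|A'_t+G_t|\le\sum_{t_0<t_k\le t}|j(x_k,t-t_k)|+C_0\Gamma_t+\Os(\sqrt N).
\end{equation}

Let $\omega\ge0$ be continuous with compact support in $(0,H)$. In general we require $\omega\le c$, with $c$ as in (\ref{gb}). For a balanced pool we require instead $\omega(t)<\gamma(H-t)$. In both cases Lemma 1 provides $x_0\in(0,\delta/2]$ such that, for small $\eta$,
\[
\omega(t'+r)\,x\le g_i(x,s,H-t')\qquad(x\le x_0,\ 0\le r\le\eta).
\]
For $x>x_0$ we have $g_i\ge cx_0$. Hence (\ref{jb}) shows that, for small $\eta$ and every $x$,
\[
\int_0^\eta\omega(t'+r)|j_i(x,r)|\,dr\le g_i(x,s,H-t').
\]
We also take $\eta$ so small that $\omega$ vanishes on $[0,\eta]$. Multiply (\ref{lb}) by $\omega$, integrate, and use (\ref{wear}):
\begin{equation}
\label{lb2}
\int\omega(t)\,\E\big[1_\Omega|A'_t+G_t|\big]\,dt\le(1+C_\omega\sqrt\eta)\,\cE+C_\omega\sqrt N .
\end{equation}

Shifting a centered normal variable can only increase its absolute value in distribution. Since $\mathcal G_t$ is independent of $A'_t$, we have for every $n$
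\[
\E\big[1_\Omega|A'_t+G_t|\big]\ge\Lambda\,\E\min\{|\mathcal G_t|,n\}-\E|G_t-\Lambda\mathcal G_t|-n\Lambda\,\Prob(\Omega^c).
\]
Let $N\to\infty$ and then $n\to\infty$. By (\ref{clt}), the left side of (\ref{lb2}) is at least
\[
\big(\sqrt{2/\pi}-o(1)\big)\Lambda\int\omega=\Big(\frac2\pi-o(1)\Big)\sqrt{(1-2\alpha)J\ln N}\int\omega .
\]
Now let $\eta\to0$, and let $\omega$ increase to $c$ or to $\gamma(H-\cdot)$. $\blacksquare$

\textbf{Remark 1.} The logarithm comes from the last integral in (\ref{ints}). Each dyadic range of look-back times between $1/N$ and $1$ adds the same amount to the variance of the imbalance, and the operator has to cancel all of these contributions.

\section{Operation with One Warning Bit}
\label{bit}

Let $\lambda$ be a constant, to be fixed in Theorem 2, and define
\[
w(t)=e^{\lambda t}L^7/\sqrt N,\qquad\bar w=w(H).
\]
A \emph{zone policy} works as follows.
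\begin{itemize}
\item At time $0$ it switches $|D(0-)-m|$ rooms whose temperatures are in the middle thirds of their bands, so that $D(0)=m$.
\item Whenever a forced switch occurs, at a time $t$, it switches one \emph{partner} that was in the opposite mode and has slack at most $w(t)$. Any such partner may be chosen.
\item At the first time $\zeta$ when one of these steps is impossible, it stops intervening.
\end{itemize}
After the initial poll, the only temperature information needed from room $i$ is whether $x_i\le w(t)$.

There are $\Os(\sqrt N)$ initial switches, and they add $O(\sqrt N)$ to $\cE$. By the first claim of Lemma 2, each contributes at most $C\rho$ to $R$ in the proof of Lemma 3. They can therefore be absorbed in the $\Os$ terms of (\ref{lln}) and (\ref{dec}). From here through Section \ref{full} we omit them from sums over $k$, so that $x_k\le w(t_k)$. Constants may now depend on $\lambda$, except for $C_0$ and the constant in the next lemma.

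\textbf{Lemma 5.} Under a zone policy the following hold for $p\ge1$.

(i) For $t\le H$ and an interval $I\subset[0,\delta]$, the number of rooms with $x_i(t)\in I$ has $L^p$ norm at most $C(p+N|I|\sup I)$.

(ii) For a time interval $I\subset[0,H]$ and $0\le y\le\delta$, the number of runs that visit $[0,y]$ during $I$ has $L^p$ norm at most $C(p+N|I|+Ny^2)$. For $y=0$ this is the number of forced switches.

\textit{Proof:} Every completed run other than the first crosses $[\delta,2\delta]$, where the drift is bounded. During such a crossing, either time $c$ elapses or $B_i$ oscillates by at least $c$. The largest number of disjoint such oscillations in $[0,H]$ has an exponential moment, and the $B_i$ are independent. Thus $\E e^{cS}\le e^{CN}$, and $\|S\|_p\le C(N+p)$.

In each part we count the runs that have a certain property. A run that is left alone has it with probability at most $\epsilon$, where $\epsilon=C|I|\sup I$ in (i) and $\epsilon=C(|I|+y^2)$ in (ii). For runs begun by a switch this holds conditionally on the past, by (\ref{killed}) and the bound on the density of $\theta$, because they start in $[3\delta,\Delta_i]$. For first runs it holds by stationarity. In (ii) we also use that a run in $[0,y]$ hits $0$ within time $y^2$ with probability at least $c$. We may assume $\epsilon\le1$.

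Let $Y_i(t)$ be the conditional probability that the current run of room $i$, if left alone, has the property. Let $n(t)$ count the finished runs that had it, and let $S(t)$ count the switches so far. The process
\[
2^{n(t)}(1+\epsilon)^{-S(t)}\prod_i(1+Y_i(t))
\]
is a local martingale between switches and does not increase at switches. Hence the final count $n$ satisfies $\E[2^n(1+\epsilon)^{-S-N}]\le1$. It follows that $\|n\|_p\le C(p+\epsilon\|S+N\|_p)$. $\blacksquare$

Summing (i) over intervals of length $\sqrt\rho$ gives, for $\rho\ge1/N$ and $0\le y\le\delta$,
\begin{equation}
\label{cnt}
\sum_{i:\,x_i(t)\le\delta}e^{-(x_i(t)-y)^2/8\rho}=\Os\big(N\sqrt\rho\,(y+\sqrt\rho)\big).
\end{equation}
Call the multiples of $1/N$ \emph{grid times}, and the intervals between them \emph{cells}. By (ii), each cell contains $\Os(1)$ forced switches. From now on we use the centered kernel with
\[
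a=L^{28}/N,\qquad\text{so that}\qquad N\bar w^2/\sqrt a\le C\sqrt N .
\]
Summing (\ref{lln}) cell by cell gives, for $a$-bumps,
\begin{equation}
\label{lla}
\sum_i\big(\phi_i(X_i(t))-\pi_i\phi_i\big)=\Os(N\bar w\sqrt a).
\end{equation}
Define the \emph{imbalance} by
\[
Z(t)=Z_t(t)=\sum_is_i\,\chi(x_i)\,h(x_i,a)\quad(t>0),\qquad Z(t)=0\quad(t\le0).
\]

\textbf{Lemma 6.} Let $\eta=H$. For a balanced pool, any fixed $\eta\in(0,H]$ is allowed. Under a zone policy, on the event $0<t<\zeta$,
\begin{equation}
\label{Zb}
|Z(t)|\le|G_t|+C_0\Gamma_t+\Os(\sqrt N).
\end{equation}
Moreover $G_t=\Os(\sqrt{NL})$, and $G_t-G_{t'}=\Os(\sqrt{N\ln L})$ when $|t-t'|\le3La$. The constants in $\Os$ may depend on $\eta$.

\textit{Proof:} A forced switch and its partner together change $Z_t$ by at most
\[
h(0,a+r)-h(x_k,a+r)\le C\bar w^2(a+r)^{-3/2},\qquad r=t-t_k .
\]
Summing over cells gives $I_t=\Os(\sqrt N)$. By (\ref{dec}), to prove (\ref{Zb}) it remains to bound $Z_t(t_0)+A_t$.

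Suppose $t_0=0$. The initial switches do not affect $Z_t(0)$, which is a sum of independent terms. Each is at most $\sqrt N$ in size and has bounded variance, by (\ref{pi}). Bernstein's inequality gives $Z_t(0)-\E Z_t(0)=\Os(\sqrt N)$. Now apply It\^o's formula to the uncontrolled stationary pool. Its jumps have mean zero, because switches in the two directions have the same rate. We obtain
\[
\E Z_t(0)+A_t=\sum_i\pi_i\big(sf(\cdot,0)\big)=O(Na),
\]
since the linear terms in (\ref{pi}) cancel.

Suppose $t_0>0$, so that the pool is balanced. Put $\phi=\partial_xf(\cdot,\eta)$, and define
\[
F(x,r)=e^{-r/\tau}\int_\delta^xP_r\phi(z)\,dz .
\]
Since $\partial_x\cL=(\cL-1/\tau)\partial_x$, the function $(\cL-\partial_r)F$ does not depend on $x$. Before $\zeta$ we have $\sum_is_i=0$. Hence $\sum_is_iF(x_i(t'),t_0-t')$ has no drift, and it equals $Z_t(t_0)$ at $t'=t_0$. Its martingale part is $\Os(\sqrt N)$ because $\partial_xF$ is bounded. Its initial value is $\Os(\sqrt N)$, by symmetry, independence and the bound on the number of initial switches. By Lemma 2, a forced switch and its partner change it by at most
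\[
\int_0^{x_k}|P_r\phi(z)-P_r\phi(\Delta-z)|\,dz\le C_\eta\bar w\min\{1,\bar w/\sqrt r\},\qquad r=t_0-t_k .
\]
These jumps sum to $\Os(N\bar w^2)$. Since $A_t=0$, this proves (\ref{Zb}).

By (\ref{fb}) and (\ref{cnt}), the quadratic variation of $G_t$ accrues at rate $\Os(N/(a+r))$ at look-back time $r$. This gives $G_t=\Os(\sqrt{NL})$. For the difference $G_t-G_{t'}$, consider first the times within $6La$ of $t$ and the times covered by only one of the two integrals. They contribute quadratic variation $\Os(N\ln L)$. Elsewhere the integrands differ by at most $CLa\,r^{-2}e^{-cx^2/r}$. These times contribute $\Os\big(N(La)^2\int_{La}^\infty r^{-3}dr\big)=\Os(N)$. $\blacksquare$

The next lemma is the main step. It bounds the distance to the nearest partner by the imbalance. The idea is to compare two Gaussian windows, one placed at the band edge for one mode and one placed at distance $y$ for the other.

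\textbf{Lemma 7.} Let $L^{1/10}\le M\le L^2$, and let $t$ be a grid time. Under a zone policy, the following holds outside an event of probability at most $L^Ce^{-cM}$. Suppose a forced switch occurs at a time $t'\in[t-2/N,t-1/N)$ with $0<t'\le\zeta\wedge H$. Let $x$ be the smaller of $\bar w$ and the least slack in the opposite mode just before $t'$. Let $\xi$ be the largest $x_k$ with $t-a<t_k<t'$, or zero if there is none. Then
\begin{equation}
\label{key}
(1-1/M)\,Jx\le|Z(t-a)|+CM^3\sqrt N+CMN(\xi-x)^+ .
\end{equation}

\textit{Proof:} Let $s=\pm1$, and let $y\in[0,\bar w]$ be a multiple of $N^{-1/2}$. For $t_1=(t-a)^+\le t''\le(t-1/N)\wedge H$ define
\[
U(t'')=\sum_{i:\,s_i=s}\chi(x_i)h(x_i-y,t-t'')-\sum_{i:\,s_i=-s}\chi(x_i)h(x_i,t-t''),
\]
with the states taken at time $t''$. Put $e_y=\sqrt{N(\ln L+y\sqrt N)}$. We estimate the initial value, the continuous part and the jumps of $U$.

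\emph{Initial value.} We claim that
\begin{equation}
\label{U0}
U(t_1)\ge Jy-|Z(t-a)|-\Os(e_y).
\end{equation}
If $t>a$, the inequality $e^z\ge1+z$ gives, for every $x'$,
\[
h(x'-y,a)\ge h(x',a)+yq(x',a)-\frac{y^2}{4a}h(x',a).
\]
Therefore
\[
U(t_1)\ge sZ(t_1)+y\sum_{i:\,s_i=s}\chi(x_i)q(x_i,a)-\frac{y^2}{4a}\sum_i\chi(x_i)h(x_i,a).
\]
The first sum is $J+O(N\sqrt a)+\Os(N\bar w/\sqrt a)$, by (\ref{pi}), (\ref{ints}) and (\ref{lla}). The second is $\Os(N\sqrt a)$, by (\ref{cnt}). Since $y\le\bar w$, (\ref{U0}) follows.

If $t\le a$, then $U(0)$ is a sum of independent terms bounded by $\sqrt N$, with total variance at most $CN(1+y\sqrt N)$. Its mean is
\[
J\int_0^\infty z\,[h(z-y,t)-h(z,t)]\,dz+O(Na).
\]
The derivative of this integral in $y$ is $\int_0^\infty h(z-y,t)\,dz\ge1$, so the integral is at least $y$. Bernstein's inequality gives (\ref{U0}).

\emph{Continuous part.} Write $r=t-t''\in[1/N,a]$. By the heat equation and (\ref{cnt}), the drift of $U$ is $\Os(N(1+y/\sqrt r))$. Its absolute value therefore integrates to $\Os(Na)$. The quadratic variation accrues at rate $\Os(N(y+\sqrt r)r^{-3/2})$, for a total of $\Os(e_y^2)$. So the supremum of the continuous part is $\Os(e_y)$.

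\emph{The exceptional event.} We require that, for all $y$ and $s$, the error in (\ref{U0}) and this supremum be at most $Me_y$. We also require that each cell in $[t_1,t]\cap[0,H]$ contain at most $M$ forced switches, and that at most $ML^{14}$ runs visit $[0,2\bar w]$ during it. These are at most $L^C$ conditions, and each fails with probability at most $Ce^{-cM}$.

\emph{Jumps.} A room that has just switched lies outside the support of $\chi$. If a room of mode $-s$ is forced and its partner has slack $x_k$, then $U$ changes by
\[
h(0,r)-h(x_k-y,r)\ge0 .
\]
If a room of mode $s$ is forced, then $U$ changes by
\[
h(x_k,r)-h(y,r)\ge-\int_y^{\xi\vee y}q(z,r)\,dz .
\]
The function $q(z,\cdot)$ is unimodal, has integral one, and is at most $CN$ for $r\ge1/N$. Summing over cells gives $\sum q(z,t-t_k)\le CMN$. Hence the jumps before $t'$ total at least $-CMN(\xi-y)^+$, and
\begin{equation}
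\label{Ulow}
U(t'-)\ge Jy-|Z(t-a)|-2Me_y-CMN(\xi-y)^+ .
\end{equation}

\emph{Choice of $y$.} If $x\le M/\sqrt N$, then (\ref{key}) is trivial. Otherwise let $s$ be the mode in which a partner is sought, and let $y$ be the largest permitted value not exceeding $x-M/\sqrt N$. Every room of mode $s$ has slack at least $y+M/\sqrt N$. Treating slacks below and above $2\bar w$ separately, we get
\[
U(t'-)\le ML^{14}\sqrt N\,e^{-M^2/8}+N^{3/2}e^{-L^{14}/8}\le\sqrt N .
\]
Combine this with (\ref{Ulow}), with $x-y\le(M+1)/\sqrt N$, and with $2Me_y\le Jy/M+CM^3\sqrt N$. The result is (\ref{key}). $\blacksquare$

\textbf{Theorem 2.} Assume the setup of Section \ref{setup}. There is a constant $\lambda$ such that, for large $N$, every zone policy keeps consumption flat with probability at least $1-1/N$, and has
\[
\cE\le C\sqrt N(\ln N)^7 .
\]

\textit{Proof:} With probability $1-e^{-cN}$, each mode initially has at least $cN$ rooms in the middle third, and fewer than that many need to be switched. In that case $\zeta>0$.

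Apply Lemma 7 with $M=L^2$, and Lemma 6 with $\eta=H$, at all grid times. Apply Lemma 5(ii) with $p=L^2$. Outside an event of probability $N^Ce^{-cL^2}$, three things hold. Inequality (\ref{key}) is valid at every grid time. We have $|Z(t)|\le C_0\Gamma_t+L^3\sqrt N$ at every grid time before $\zeta$. Every grid interval of length $a$ contains at most $C_1Na$ forced switches, where $C_1$ does not depend on $\lambda$. Consequently,
\[
\Gamma_{t-a}\le C_1Na\sum_{n\ge1}\frac{w(t-na)}{\sqrt{na}}\le C_1Nw(t)\sqrt{\pi/\lambda}.
\]
Choose $\lambda$ so that $C_0C_1N\sqrt{\pi/\lambda}\le J/8$.

Suppose $0<\zeta\le H$, and apply (\ref{key}) at $t'=\zeta$. No partner is available, so $x\ge w(\zeta)\ge\xi$. Since $w(t)\le2w(\zeta)$, we get
\[
Jw(\zeta)/2\le Jw(\zeta)/4+CL^6\sqrt N .
\]
This is impossible for large $N$, because $Jw(\zeta)\ge cL^7\sqrt N$. So consumption is flat.

Finally, sum (\ref{gb}) over cells. By (\ref{wear}) and Lemma 5(ii), $\cE\le C\sqrt N+CN\bar w$. $\blacksquare$

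\section{Operation with Continuous Information}
\label{full}

The \emph{priority rule} is the zone policy that always chooses the partner of least slack, with $\lambda$ as in Theorem 2. For identical rooms, a released packet goes to the hottest idle room, and a needed packet is taken from the coldest running room. In a heterogeneous pool, distances to the band edge are measured in units of $\sigma_i$.

\textbf{Theorem 3.} Assume the setup of Section \ref{setup}. For large $N$, the priority rule keeps consumption flat with probability at least $1-1/N$, and has $\cE\le C\sqrt{N\ln N}$. For balanced pools with fixed room parameters,
\[
\cE=(\kappa+o(1))\sqrt{N\ln N}.
\]

\textit{Proof:} Flatness follows from Theorem 2 and the lower bound from Theorem 1. We prove the upper bounds.

Divide time into blocks $[j\ell,(j+1)\ell)$ of length $\ell=La$. Call block $j$ \emph{regular} if $j\ge2$ and $(j+2)\ell\le H$. Define
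\[
d_j=\frac1\ell\,\E\sum_{t_k\text{ in block }j}x_k .
\]
A bounded number of blocks contains $\Os(L^{29})$ early switches. Each has penalty at most $C$ and contributes at most $\bar w/\sqrt a\le1$ to any $\Gamma_t$. Such contributions are $o(\sqrt N)$, and we discard them when convenient. Put $M=L^{1/10}$, and fix a regular block $j$.

\emph{Step 1: the number of pairs.} Let $\phi(x,s)=\chi(x)e^{-x^2/4a}1_{s=+1}$, and apply It\^o's formula to $\sum_i\phi(X_i)$ over the block. By (\ref{cnt}), the endpoint values and the martingale part are $\Os(Na)$. Stationarity gives $\pi_i(\cL_i\phi)=\nu_i$, and $a\cL_i\phi/C$ is an $a$-bump. So by (\ref{lla}) the drift integrates to $J\ell+\Os(Na)$. No jump is positive, and each forced switch with its partner lowers the sum by at least $e^{-\bar w^2/4a}=1-o(1)$. Outside an event of probability $Ce^{-cM}$, the block therefore contains at most
\[
(1+o(1))(J\ell+MNa)=(1+o(1))J\ell
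\]
early switches.

\emph{Step 2: the slack of a partner.} Let $Z_j^*$ be the maximum of $|Z(t)|$ over grid times $t\in[(j-2)\ell,(j+1)\ell]$ with $t<\zeta$. Let $\xi(t)$ be the largest $x_k$ with $t\le t_k<(j+1)\ell$. Empty maxima are zero. Put
\[
z=\frac{Z_j^*+CM^3\sqrt N}{(1-1/M)J}.
\]
Outside an event of probability $L^Ce^{-cM}$, the conclusion of Lemma 7 holds at all grid times in $[(j-1)\ell,(j+2)\ell]$. Under the priority rule, the number $x$ in that lemma is the slack of the chosen partner. For $t\in[(j-1)\ell,j\ell]$, apply the lemma at the switch that attains $\xi(t)$. We obtain
\[
\xi(t)\le z+CM\big(\xi(t-a)-\xi(t)\big),
\]
or equivalently
\[
\xi(t)-z\le\Big(1-\frac1{1+CM}\Big)\big(\xi(t-a)-z\big).
\]
Iterating $L$ times gives $\xi(j\ell)\le z+\bar w\,e^{-cL^{9/10}}$.

The exceptional events of the two steps have total probability at most $L^{-100}$. On them we use $x_k\le\bar w$, Lemma 5(ii) and the Cauchy--Schwarz inequality. Since $M^3=o(\sqrt L)$, we conclude that, uniformly over regular blocks,
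\begin{equation}
\label{dj}
d_j\le(1+o(1))\,\E Z_j^*+o(\sqrt{NL}).
\end{equation}

\emph{Step 3: the imbalance.} The maximum defining $Z_j^*$ involves $O(L^{29})$ grid times. By Lemma 6, for every $t$ in block $j$,
\begin{equation}
\label{Zs}
\E Z_j^*\le\E|G_t|+C_0\sum_{2\le i\le j-4}d_i\,\ell\,K_\eta\big((j-i-3)\ell\big)+o(\sqrt{NL}).
\end{equation}
Here we have discarded the first two blocks and the last four.

First take $\eta=H$. For a constant $\lambda'$, let $d^*$ be the maximum of $e^{-\lambda'j\ell}d_j$ over regular blocks. Since $\E|G_t|\le C\sqrt{NL}$, inequalities (\ref{dj}) and (\ref{Zs}) give, for large $N$,
\[
d^*\le C\sqrt{NL}+2C_0\sqrt{\pi/\lambda'}\,d^* .
\]
Choosing $\lambda'$ large shows that $d_j\le C\sqrt{NL}$ for all regular $j$. Now (\ref{gb}) and (\ref{wear}) give $\cE\le C\sqrt{NL}$.

\emph{Step 4: the constant.} In a balanced pool we may use any fixed $\eta$. By the bound just proved, the sum in (\ref{Zs}) is at most $C\sqrt\eta\sqrt{NL}$, with $C$ independent of $\eta$. Averaging over $t$ in the block gives
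\[
d_j\le\frac{1+o(1)}\ell\int_{j\ell}^{(j+1)\ell}\E|G_t|\,dt+\big(C\sqrt\eta+o(1)\big)\sqrt{NL}.
\]
By (\ref{clt}), $\E|G_t|/\Lambda\to\sqrt{2/\pi}$ in $L^1[\eta,H]$. Moreover $\sqrt{2/\pi}\,\Lambda\sim(2/\pi)\sqrt{\nu N\ln N}$. For $t_k\le H-\eta$, Lemma 1 shows that the penalty is $(\gamma(H-t_k)+o(1))x_k$. By (\ref{gb}), the periods $[0,\eta]$ and $[H-\eta,H]$ contribute at most $(C\sqrt\eta+o(1))\sqrt{NL}$ to $\cE$. Therefore
\[
\limsup_N\cE/\sqrt{N\ln N}\le\kappa+C\sqrt\eta .
\]
Let $\eta\to0$. $\blacksquare$

\textbf{Remark 2.} The constant $\kappa$ depends on a single uncontrolled room. If $e_p(x)=\E_xe^{-p\theta}$, the renewal equation gives
\[
\int_0^\infty e^{-pr}v(x,r)\,dr=\frac{e_p(x)}{p\,(1-e_p(\Delta))},
\]
which determines $v$ and hence $\gamma$.

\textbf{Remark 3.} If $m$ equals the mean uncontrolled consumption, uncontrolled thermostats meet the target in expectation. By Lemma 1 they are optimal for this relaxed problem. Theorems 1 and 3 thus show that the gap to the mean-field relaxation has order $\sqrt{N\ln N}$. This exceeds the order $\sqrt N$ known for problems with finitely many states and periods \cite{BS}.

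\section{Operation with Requests and Withdrawals Only}
\label{binary}

We now consider the signals of \cite[Remark 5]{ZB}, while keeping the thermostat rule in force. A room reports only when it reaches an edge of its band. A \emph{request policy} issues finitely many switching commands, as a causal function of the history of $(u_1,\dots,u_N)$ and of an independent random seed. It may use the room parameters and the time since each past event. A command is ignored if the room is not strictly inside its band.

\textbf{Theorem 4.} Assume the setup of Section \ref{setup}. If a sequence of request policies keeps consumption flat with probability tending to one, then $\cE\ge cN$ for large $N$.

\textit{Proof:} We may assume $\E S<\infty$. Independently for each room, the first run, if left alone, ends by time $H$ with probability at least $c$. In that case the room switches at least once under any policy. So $S\ge cN$ with probability tending to one. When consumption is flat, each forced switch is accompanied by an early switch. Hence the expected number of early switches is at least $cN$.

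Call an early switch of room $i$ \emph{costly} if its slack exceeds $\Delta_i/3$. By Lemma 1, it is enough to show that the expected number of early switches is at most $C$ times the expected number of costly ones.

Cut the history of room $i$ into segments at its switches and at the commands it ignores. For a given segment, let $t^*$ be the time at which the operator would next command this room if the room sent no further signal. This time is determined by the past, the seed and the other rooms. Conditionally on the past, it is independent of the room's future noise. The segment ends with a command exactly when $t^*\le H$ and the run survives until $t^*$. There are three cases.

Consider first the initial segment. The time $t^*$ depends on $X_i(0-)$ only through its mode. Given the mode and $t^*$, the room, if left alone, stays in the open middle third of its band throughout $[0,H]$ with probability at least $c$. So the segment ends with a costly switch with probability at least $c\,\Prob(t^*\le H)$, while it ends with an early switch with probability at most $\Prob(t^*\le H)$.

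Consider next a later segment that starts at slack at least $\Delta_i/2$. Condition on the past and on $t^*$. To end with an early switch that is not costly, the run must reach $\Delta_i/2$ by time $t^*$. From there it stays in the open middle third until $t^*$ with probability at least $c$, and then the segment ends with a costly switch. So the probability of ending with an early switch is at most $C$ times the probability of ending with a costly one.

Finally, a later segment that starts at slack below $\Delta_i/2$ was begun by a costly switch, and we charge it to that switch.

Summing over segments and rooms proves the claim. $\blacksquare$

\textbf{Remark 4.} Theorems 3 and 4 prove, in this model, the advantage of continuous information that was seen in simulation in \cite{ZB}. Theorem 2 shows that most of this advantage comes from advance warning. A single comparator slightly inside the band recovers the optimal cost up to a power of $\ln N$.

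\section{Conclusions and Future Work}
\label{concl}

For a large pool of noisy thermostats that starts in equilibrium, exactly flat consumption over a fixed period costs $\Theta(\sqrt{N\ln N})$ extra switches. The relative increase in wear therefore vanishes like $\sqrt{(\ln N)/N}$. The priority rule attains this order for heterogeneous pools, and attains the optimal constant for balanced pools. Requests at the band edges alone cost at least a fixed fraction of additional wear.

The results are asymptotic. We have not optimized the powers of $\ln N$, and the proofs give no useful numerical bounds for building-sized pools. The optimal constant for unbalanced or heterogeneous pools remains open, and we do not claim that the priority rule attains it. Our constants depend on $H$, so the long-run average cost is also open. Unequal rated powers, correlated disturbances and a prescribed minimum packet length are further cases that the present proofs do not cover.

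\end{document}
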